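# Sharp thresholds for the unconditional convergence of the MNB iteration with variable parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Miao proved that the MNB iteration for a complex symmetric system with matrix $W+\mathbf iT$, where $W$ is indefinite and $T$ is positive definite, converges for every constant parameter $\alpha>0$. We extend this theorem to parameters $\alpha_k$ that need not converge, under conditions that do not involve the matrices. The results cover all nonsingular systems with $T$ positive semidefinite and any fixed positive definite preconditioning matrix. Two alternating parameters give convergence for all such systems if and only if the larger is at most $3+2\sqrt2$ times the smaller. For arbitrary cycles of length $m$ the critical ratio is $1+\pi^2/(2m)+O(m^{-2})$. For general sequences it suffices that, for some $a>0$, all sums of consecutive terms $\alpha_k/a-a/\alpha_k$ have modulus at most $1$. If the parameters are close enough to $a$, any bound below $\pi/2$ suffices, and $\pi/2$ is best possible.

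**Keywords.** Complex symmetric linear system, block preconditioner, variable parameters, unconditional convergence.

**MSC(2010).** 65F10, 65F08.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric and let $\mathbf i=\sqrt{-1}$. The system $(W+\mathbf iT)(x-\mathbf iy)=g+\mathbf if$ has the real form

$$\mathcal Au=\begin{bmatrix}T&-W\\W&T\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}=b.\tag{1.1}$$

For indefinite $W$ and positive definite $T$, several preconditioners have grown out of the HSS method [4]. They include the VHSS preconditioner of Shen and Shi [15] and the NB preconditioner of Zhang and Dai [16]. Bao and Miao [5] inserted a symmetric positive definite matrix $P$ into the latter and obtained the MNB splitting $\mathcal A=\mathcal P(\alpha)-\mathcal Q(\alpha)$, where

$$\mathcal P(\alpha)=\begin{bmatrix}\alpha P+T&-W\\W(I+\frac1\alpha P^{-1}T)&T\end{bmatrix},\qquad \mathcal Q(\alpha)=\begin{bmatrix}\alpha P&0\\\frac1\alpha WP^{-1}T&0\end{bmatrix}.\tag{1.2}$$

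Their main result [5, Theorem 2.1] is that the stationary iteration converges for every $\alpha>0$. A recent variant of Makhdomi and Salkuyeh [12] has simpler inner systems, but its convergence condition depends on $W$ and $T$.

Eliminating $y$ turns the MNB iteration into the Douglas–Rachford iteration for $T+WT^{-1}W$. The stationary case is therefore also covered by the theory of Lions and Mercier [10], and Giselsson and Boyd [9] give tight rates for it. For variable parameters, the closest published result known to us is that of Lorenz and Tran-Dinh [11]; see also [2, 3]. It applies to general maximal monotone operators, but requires $\sum|\alpha_{k+1}-\alpha_k|<\infty$, which excludes every nonconstant cycle. For the related Peaceman–Rachford scheme with noncommuting matrices, Pearcy [14] and Alefeld [1] give conditions that tie the parameters to the matrices.

We study how much the parameter may vary if convergence is to hold for all systems, and obtain the three sharp thresholds stated in the abstract. The proofs use a multiplier and a homotopy, as in the method of integral quadratic constraints [13]. Exploiting symmetry through the skew part of a multiplier is also an idea from robust control [8]. Our contribution is the construction of multipliers that reach the instability thresholds.

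Section 2 introduces the iteration and treats general sequences. Section 3 treats cycles and proves sharpness. Section 4 contains examples, and Section 5 lists what remains open.

## 2. The iteration with variable parameters

We call $(W,T,P)$ *admissible* if $W$ is symmetric, $T$ is symmetric positive semidefinite, $P$ is symmetric positive definite, and $\ker W\cap\ker T=\{0\}$. The last condition is equivalent to the nonsingularity of $\mathcal A$. In this case $\alpha P+T$ and the Schur complement $T+\frac1\alpha WP^{-1}W$ are positive definite, so $\mathcal P(\alpha)$ is nonsingular.

**Method 2.1.** Given positive numbers $\alpha_1,\alpha_2,\dots$ and a vector $u^{(0)}$, solve

$$\mathcal P(\alpha_k)u^{(k)}=\mathcal Q(\alpha_k)u^{(k-1)}+b,\qquad k=1,2,\dots.$$

The sequence $(\alpha_k)$ is *unconditional* if the error tends to zero geometrically for every admissible triple of any order and every initial guess. It *fails* if the iterates are unbounded for some initial guess and some system with $n=2$, $P=I$, $W$ indefinite and $T$ positive definite. Thus failure takes place within the class of systems considered in [5].

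For any $a>0$, congruence with $(aP)^{-1/2}$ replaces $P$ by $I$ and $\alpha_k$ by $\alpha_k/a$. We make this normalization in all proofs. One step maps an error with first block $x$ to an error with blocks $x'=G(\alpha)x$ and $y=X(\alpha)x$. By (1.2), these are determined by

$$Tx'+\alpha(x'-x)=Wy,\qquad W\big(x'+\alpha^{-1}T(x'-x)\big)=-Ty.\tag{2.1}$$

For a sequence indexed by $\mathbb Z$, bounded above and away from zero, put

$$s_k=\tfrac12(\alpha_k-\alpha_k^{-1}),\qquad c_k=\tfrac12(\alpha_k+\alpha_k^{-1})=\sqrt{1+s_k^2}.$$

On $\ell^2(\mathbb Z)$ define $\Lambda=\operatorname{diag}(\alpha_k)$, $\Sigma=\operatorname{diag}(s_k)$, $\Omega=\operatorname{diag}(c_k)$ and $(Dx)_k=x_k-x_{k-1}$. We write $\operatorname{Re}A=(A+A^*)/2$, so that $\operatorname{Re}D=\frac12D^*D$. Operators on $\ell^2(\mathbb Z)$ act componentwise on $\ell^2(\mathbb Z;\mathbb C^n)$, where they commute with $W$ and $T$.

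**Lemma 2.1.** *Suppose that a bounded operator $N$ on $\ell^2(\mathbb Z)$ and a number $\delta>0$ satisfy, with $K=\Lambda^{-1}+ND$,*

*(a) $\operatorname{Re}(ND)=\Sigma$;*

*(b) $I+2\operatorname{Re}(\Lambda N)\succeq0$ and $I-2\operatorname{Re}(\Lambda^{-1}N)\succeq0$;*

*(c) $\Omega+D^*\operatorname{Re}(\Lambda K\Lambda^{-1})D\succeq\delta I$.*

*Then $(\alpha_k)_{k\ge1}$ is unconditional. If $P=I$ and $T$ is positive definite, then*

$$\limsup_{k\to\infty}\|u^{(k)}-u\|^{1/k}\le1-\frac\gamma\Gamma,\qquad \Gamma=\max_{t\in\operatorname{sp}(T)}\frac{(1+t)^2}{t},\tag{2.2}$$

*where $\gamma>0$ is independent of $n$, $W$ and $T$.*

**Proof.** By (a), $\operatorname{Re}K=\Omega\succeq I$ and $K^*=\Lambda-ND$. For $x\in\ell^2(\mathbb Z;\mathbb C^n)$ put

$$p=Dx,\qquad z=x+\Lambda^{-1}Tp,\qquad w=Tx+\Lambda p.$$

The expansion of $\operatorname{Re}\langle Kz,w\rangle$ has four terms. Two of them are nonnegative by (b):

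$$\begin{aligned}\operatorname{Re}\langle Kx,\Lambda p\rangle&=\tfrac12\|p\|^2+\operatorname{Re}\langle\Lambda Np,p\rangle,\\ \operatorname{Re}\langle K\Lambda^{-1}Tp,Tx\rangle&=\tfrac12\|Tp\|^2-\operatorname{Re}\langle Tp,\Lambda^{-1}NTp\rangle.\end{aligned}$$

The other two add up to the quadratic form of the operator in (c) at $T^{1/2}x$. Hence

$$\operatorname{Re}\langle Kz,w\rangle\ge\delta\|T^{1/2}x\|^2.\tag{2.3}$$

Define $(\mathcal Gx)_k=G(\alpha_k)x_{k-1}$, $y_k=X(\alpha_k)x_{k-1}$ and $e=x-\mathcal Gx$. By (2.1), the sequences

$$z'=z-(I+\Lambda^{-1}T)e,\qquad w'=w-(\Lambda+T)e$$

satisfy $w'=Wy$ and $Wz'=-Ty$. Since $W$ is symmetric,

$$\operatorname{Re}\langle Kz',w'\rangle=-\operatorname{Re}\langle KTy,y\rangle\le-\|T^{1/2}y\|^2.$$

Subtract this from (2.3) and write $\|x\|_*=\|(I+T)x\|$. We obtain

$$\delta\|T^{1/2}x\|^2+\|T^{1/2}y\|^2\le C_1\|e\|_*(\|x\|_*+\|e\|_*),\tag{2.4}$$

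where $C_1$ depends only on $\|K\|$, $\|\Lambda\|$ and $\|\Lambda^{-1}\|$. Moreover,

$$Wx=-Ty-W\Lambda^{-1}DTx+W(I+\Lambda^{-1}T)e.$$

Thus (2.4) bounds $\|Wx\|^2+\|Tx\|^2$ by a constant multiple of $\|e\|(\|x\|+\|e\|)$. Since $W^2+T^2$ is positive definite, $I-\mathcal G$ is bounded below. Conjugation by the unitary map $(x_k)\mapsto(\zeta^kx_k)$ shows that $\zeta I-\mathcal G$ has the same lower bound whenever $|\zeta|=1$.

Apply this to the admissible triples $(tW,\,T+(1-t)I,\,I)$, $0\le t\le1$. The corresponding operators $\mathcal G_t$ depend continuously on $t$ in norm, and

$$\|\mathcal G_0\|\le\sup_k\frac{\alpha_k}{\alpha_k+1}<1.$$

Invertibility is preserved along a continuous path of operators that are bounded below. Hence no $\mathcal G_t$ has spectrum on the unit circle. The Riesz projection for the unit disc is continuous in $t$ and equals $I$ at $t=0$, so it equals $I$ at $t=1$. Therefore the spectral radius satisfies $\rho(\mathcal G)<1$. Since

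$$\|\mathcal G^l\|=\sup_k\|G(\alpha_{k+l})\cdots G(\alpha_{k+1})\|,\tag{2.5}$$

the sequence is unconditional.

If $T$ is positive definite, then $\|x\|_*^2\le\Gamma\|T^{1/2}x\|^2$. Now (2.4) gives $\|x\|_*\le C_2\Gamma\|e\|_*$, with $C_2$ depending only on $C_1$ and $\delta$. In this norm the resolvent of $\mathcal G$ is bounded by $C_2\Gamma$ on the unit circle. Thus $\rho(\mathcal G)\le1-1/(C_2\Gamma)$, which proves (2.2). $\square$

To reach the constant $\pi/2$ we need a bilinear estimate. By a *symbol* we mean a function $\sigma$ on $(\mathbb R/2\pi\mathbb Z)^2$ that is smooth away from the origin, satisfies $\sigma(-\xi,-\eta)=\overline{\sigma(\xi,\eta)}$, and obeys

$$|\partial^\nu\sigma(\xi,\eta)|\le C_\nu(|\xi|+|\eta|)^{-|\nu|}\tag{2.6}$$

near the origin for every multi-index $\nu$. With $\hat x(\xi)=\sum_kx_ke^{-\mathbf ik\xi}$, put

$$B_\sigma(p,x)_k=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\sigma(\xi,\eta)\hat p(\xi)\hat x(\eta)e^{\mathbf ik(\xi+\eta)}\,d\xi\,d\eta.$$

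**Lemma 2.2.** *For every symbol, $\|B_\sigma(p,x)\|_1\le C_\sigma\|p\|\,\|x\|$ for all $p,x\in\ell^2(\mathbb Z)$.*

**Proof.** The Coifman–Meyer theorem [7] states that a smooth function on $\mathbb R^2\setminus\{0\}$ satisfying (2.6) everywhere defines a bounded bilinear Fourier multiplier from $L^2(\mathbb R)\times L^2(\mathbb R)$ to $L^1(\mathbb R)$.

Split $\sigma$ into a smooth part and a part supported near the origin. The smooth part has an absolutely convergent Fourier series, so the Cauchy–Schwarz inequality bounds its contribution. For the other part, apply the theorem to the functions with Fourier transforms $\hat p\,1_{[-\pi,\pi]}$ and $\hat x\,1_{[-\pi,\pi]}$. The output $F$ is band-limited, so it equals its convolution with a fixed Schwartz function. Hence $\sum_k|F(k)|\le C\|F\|_{L^1}$, and the values $F(k)$ form the required sequence. $\square$

**Theorem 2.1.** *Let $a>0$ and*

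$$h=\sup_{1\le j\le l}\Big|\sum_{k=j}^l\Big(\frac{\alpha_k}a-\frac a{\alpha_k}\Big)\Big|.$$

*(i) If $h\le1$, then $(\alpha_k)$ is unconditional.*

*(ii) For each $h_0<\pi/2$ there is an $\varepsilon>0$ such that $(\alpha_k)$ is unconditional whenever $h\le h_0$ and $\sup_k|\alpha_k/a-1|\le\varepsilon$.*

**Proof.** Normalize $a=1$ and put $\alpha_k=1$ for $k\le0$. Centering the partial sums of $(s_k)$ gives a real sequence $(\phi_k)$ with

$$\phi_k-\phi_{k-1}=s_k,\qquad|\phi_k|\le h/4.$$

Define $(N_0p)_k=-\phi_{k-1}p_k-\phi_kp_{k+1}$. Then

$$(N_0Dx)_k=s_kx_k+\phi_{k-1}x_{k-1}-\phi_kx_{k+1},$$

so $N_0$ satisfies (a). For $N=N_0$, the operators $A=I+2\operatorname{Re}(\Lambda N)$ and $E=\operatorname{Re}(\Lambda K\Lambda^{-1})$ are symmetric and tridiagonal, with

$$\begin{aligned}A_{kk}&=1-2\alpha_k\phi_{k-1},&A_{k,k+1}&=-\alpha_k\phi_k,\\E_{kk}&=c_k,&E_{k,k+1}&=\frac{\phi_k}2\Big(\frac{\alpha_{k+1}}{\alpha_k}-\frac{\alpha_k}{\alpha_{k+1}}\Big).\end{aligned}\tag{2.7}$$

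The second operator in (b) is obtained from $A$ by the substitution $(\alpha_k,\phi_k)\mapsto(\alpha_k^{-1},-\phi_k)$.

(i) Use the inequality

$$2|\alpha_k\phi_kp_kp_{k+1}|\le4\alpha_k^2\phi_k^2|p_k|^2+\tfrac14|p_{k+1}|^2$$

and the identity $2\alpha_k\phi_{k-1}=2\alpha_k\phi_k-\alpha_k^2+1$. They give

$$\langle Ap,p\rangle\ge\sum_k\frac{\alpha_k^2}4\big(4-(\alpha_k^{-1}+4\phi_k)^2\big)|p_k|^2.$$

Since $|\phi_k|\le1/4$ and $c_k\le1+|\phi_k-\phi_{k-1}|$, we have

$$-1\le\alpha_k^{-1}+4\phi_k=c_k+3\phi_k+\phi_{k-1}\le2.$$

Thus $A\succeq0$, and the substitution above gives the rest of (b). Finally, $|s_k|\le1/2$ implies $\alpha_k^{\pm1}\le(1+\sqrt5)/2$, so $|E_{k,k+1}|\le\sqrt5/8<1/2$. Hence $E\succeq0$, and Lemma 2.1 applies with $\delta=1$.

(ii) By Lemma 2.2, every symbol defines a real operator $N_\sigma$, of norm at most $C_\sigma h/4$, through

$$\sum_k(N_\sigma p)_kx_k=\sum_k\phi_kB_\sigma(p,x)_k.$$

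Transposing $N_\sigma$ interchanges $\xi$ and $\eta$. Multiplying it by $D$ on the right multiplies $\sigma$ by $d(\xi)=1-e^{-\mathbf i\xi}$. The operator $N_0$ has the symbol $\sigma_0=-e^{\mathbf i\xi}(1+e^{\mathbf i\eta})$.

*Step 1: changing the symmetric part.* Let $\sigma_1$ be any symmetric symbol with $\sigma_1(\xi,\xi)=\sigma_0(\xi,\xi)$ for $\xi\ne0$. Put

$$q(\xi,\eta)=\frac{2\sigma_1(\xi,\eta)-\sigma_0(\xi,\eta)-\sigma_0(\eta,\xi)}{d(\eta)-d(\xi)},\qquad\sigma=\sigma_0+q(\xi,\eta)\,d(\eta).$$

The denominator vanishes only on the diagonal, and to first order. The numerator also vanishes there. By Taylor's formula near the diagonal, $q$ is smooth away from the origin, with $\partial^\nu q=O((|\xi|+|\eta|)^{-1-|\nu|})$. Hence $\sigma$ is a symbol.

Since $q$ is antisymmetric, $(\sigma-\sigma_0)d(\xi)$ is antisymmetric, and the symmetric part of $\sigma$ is $\sigma_1$. Therefore $N=N_\sigma$ satisfies (a), and $\operatorname{Re}N=N_{\sigma_1}$.

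*Step 2: the choice of $\sigma_1$.* Fix a small $\theta>0$ and a smooth real function $\psi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(t+j)^2=1$. For $j\ge0$ let $\xi_j=\theta e^{-j\theta}$. Set $\psi_j(\xi)=\psi(\theta^{-1}\log(\xi/\xi_j))$ on $(0,\pi]$ and $\psi_j=0$ on $[-\pi,0]$. The function $\chi(\xi)=\sum_{j\ge0}\psi_j(|\xi|)^2$ equals $1$ for $0<|\xi|\le\theta$. Define

$$\begin{aligned}\omega_j(\xi)&=\psi_j(\xi)e^{3\mathbf i\xi/4}\sqrt{\cos(\xi/2)},\\ \sigma'&=-2\sum_{j\ge0}\Big(\omega_j(\xi)\omega_j(\eta)+\overline{\omega_j(-\xi)\omega_j(-\eta)}\Big),\\ \sigma''&=\frac{1-e^{\mathbf i(\xi+\eta)}}2\Big(\frac{1-\chi(\xi)}{d(\xi)}+\frac{1-\chi(\eta)}{d(\eta)}\Big).\end{aligned}$$

The sum has bounded overlap, and its $j$th term lives at scale $\xi_j$. So $\sigma'$ and $\sigma''$ are symmetric symbols, with constants depending only on $\theta$. On the diagonal they equal $\chi\sigma_0$ and $(1-\chi)\sigma_0$, respectively. We take $\sigma_1=\sigma'+\sigma''$.

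*Step 3: the norm of $N_{\sigma_1}$.* The first factor of $\sigma''$ acts as a difference in $k$. Summation by parts and Lemma 2.2 give

$$\|N_{\sigma''}\|\le C_\theta\sup_k|s_k|.$$

For real $p$, let $F_j$ be the sequence with transform $\omega_j\hat p$. Then

$$B_{\sigma'}(p,p)=-4\sum_j\operatorname{Re}(F_j^2),\qquad\sum_j\|F_j\|^2\le\tfrac12\|p\|^2.$$

Write $(F_j)_k=e^{\mathbf i\xi_jk}v_k$. The transform of $v$ is supported in $|\xi|\le2\theta\xi_j$, so

$$\|D(v^2)\|_1\le2\|v\|\,\|Dv\|\le4\theta\xi_j\|v\|^2.$$

Divide $\mathbb Z$ into blocks of length $l=\lceil\pi/\xi_j\rceil$. Replacing $v^2$ on each block by its first value changes it by at most $l\|D(v^2)\|_1=O(\theta)\|v\|^2$ in $\ell^1$. On each block, the mean of $|\cos(2\xi_jk+\varphi)|$ is $2/\pi+O(\theta)$, uniformly in $\varphi$. Hence, with absolute implied constants,

$$\|\operatorname{Re}(F_j^2)\|_1\le\big(2/\pi+O(\theta)\big)\|F_j\|^2.$$

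Since $N_{\sigma'}$ is real symmetric and $|\phi_k|\le h_0/4$, it follows that $\|N_{\sigma'}\|\le h_0/\pi+O(\theta)$.

*Step 4: conclusion.* We have $\|N\|,\|K\|\le C_\theta$ and $\|\Lambda^{\pm1}-I\|=O(\varepsilon)$. After enlarging $C_\theta$,

$$\|\operatorname{Re}(\Lambda^{\pm1}N)\|\le\frac{h_0}\pi+O(\theta)+C_\theta\varepsilon,\qquad\operatorname{Re}(\Lambda K\Lambda^{-1})\succeq(1-C_\theta\varepsilon)I.$$

As $h_0/\pi<1/2$, we can choose first $\theta$ and then $\varepsilon$ so that (b) and (c) hold. $\square$

The case $h=0$ contains [5, Theorem 2.1]. Corollary 3.2 will show that $\pi/2$ cannot be increased.

**Remark 2.1.** All sufficient conditions in this paper are proved through Lemma 2.1, so they have two further consequences.

First, suppose that $T$ is positive definite and that $a$ is the geometric mean of the extreme eigenvalues of $P^{-1}T$. If $\kappa$ is the ratio of these eigenvalues, (2.2) gives the convergence factor $1-\gamma/(4\sqrt\kappa)$, where $\gamma$ depends only on $(\alpha_k/a)$. This is the order known in the stationary case [9].

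Second, every positive sequence with $\alpha_k'/\alpha_k\to1$ is also unconditional. Indeed, choose $l$ so that (2.5) is at most $1/4$. For large $k$, the perturbed products of length $l$ then have norm at most $1/2$. In particular, all sequences with a positive limit are covered.

## 3. Theoretical analysis of periodic parameters

All our counterexamples come from one family. In the limit it becomes the Douglas–Rachford iteration for two lines, which is known to be a damped rotation [6]. The instability is the classical effect of parametric resonance.

**Lemma 3.1.** *For $0<\vartheta<\pi/2$ put*

$$H(\alpha)=\cos\vartheta\begin{bmatrix}\cos\vartheta&-\alpha^{-1}\sin\vartheta\\\alpha\sin\vartheta&\cos\vartheta\end{bmatrix}.$$

*An $m$-periodic sequence fails if $\rho(H(\alpha_m)\cdots H(\alpha_1))>1$ for some $\vartheta$.*

**Proof.** Take

$$W=\begin{bmatrix}-\sin\vartheta&\cos\vartheta\\\cos\vartheta&\sin\vartheta\end{bmatrix},\qquad T=\begin{bmatrix}\epsilon&0\\0&\epsilon^{-1}\end{bmatrix}.\tag{3.1}$$

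The eigenvalues of $W$ are $\pm1$. With $z=x'+\alpha^{-1}T(x'-x)$ and $w=Tx'+\alpha(x'-x)$, equations (2.1) become

$$(Wz)_1=-\epsilon(Ww)_1,\qquad(Ww)_2=-\epsilon(Wz)_2.$$

Write $x=(v_1,\epsilon v_2)^{\mathsf T}$, and likewise for $x'$. As $\epsilon\to0$, this linear system tends to one that is equivalent to

$$v_1=v_1'+\alpha^{-1}\tan\vartheta\,v_2',\qquad v_2=v_2'-\alpha\tan\vartheta\,v_1'.$$

Its unique solution is $v'=H(\alpha)v$. Thus $G(\alpha)$ tends to $H(\alpha)$ after a similarity that does not depend on $\alpha$. The claim follows from continuity of the spectral radius. $\square$

**Theorem 3.1.** *Let $(\alpha_k)$ alternate between two positive values with ratio $r\ge1$. It is unconditional if $r\le3+2\sqrt2$, and it fails otherwise.*

**Proof.** Normalize the two values to $r^{\pm1/2}$. Then $s_k=\pm s$ and $c_k=c$, and $r\le3+2\sqrt2$ is equivalent to $s^2\le1$.

Suppose that $s^2\le1$, and use $N_0$ with $\phi_k=s_k/2$. By (2.7), $A_{kk}=(1+\alpha_k^2)/2$ and $A_{k,k+1}=-\alpha_ks_k/2$. Since

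$$|\alpha_ks_kp_kp_{k+1}|\le\tfrac12\alpha_k^2|p_k|^2+\tfrac12|p_{k+1}|^2,$$

we have $A\succeq0$. Interchanging the two parameters gives the rest of (b).

Next, $E_{kk}=c$ and $E_{k,k+1}=-s^2c$. The operator in (c) is therefore the Fourier multiplier

$$c\,[1+2(1-t)(1-2s^2t)],\qquad t=\cos\xi.$$

The bracket is at least $1$ for $t\le0$, and at least $4t^2-6t+3\ge3/4$ for $t\ge0$. Lemma 2.1 applies.

For the converse, take $\tan^2\vartheta=2$. The matrix $Z=H(\alpha_2)H(\alpha_1)$ has determinant $1/9$ and trace $2(1-r-r^{-1})/9$. Hence

$$\det(I+Z)=\tfrac29(6-r-r^{-1}).$$

This is negative for $r>3+2\sqrt2$. Then $Z$ has an eigenvalue below $-1$, and Lemma 3.1 applies. $\square$

For an $m$-periodic sequence we normalize by

$$a=\Big(\sum_{k=1}^m\alpha_k\Big/\sum_{k=1}^m\alpha_k^{-1}\Big)^{1/2},$$

so that the numbers $s_k=\frac12(\alpha_k/a-a/\alpha_k)$ have mean zero. Put

$$\hat s_j=\frac1m\sum_{k=1}^ms_ke^{-2\pi\mathbf ijk/m},\qquad\beta=\max_{1\le j<m}\frac{|\hat s_j|}{\sin(\pi j/m)}.$$

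For long cycles of amplitude $O(1/m)$, the number $\beta$ decides convergence outside a window of width $O(1/m)$.

**Theorem 3.2.** *For each $M>0$ there are constants $C_M$ and $m_M$ with the following property. Let $(\alpha_k)$ have period $m\ge m_M$, and let $|s_k|\le M/m$ for all $k$.*

*(i) If $\beta\le\frac12-C_M/m$, the sequence is unconditional.*

*(ii) If $\beta\ge\frac12+C_M/m$, the sequence fails.*

**Proof.** Implied constants depend only on $M$. Note that $\beta\le M/2$.

(i) The Fourier transform identifies $\ell^2(\mathbb Z)$ with $L^2([0,2\pi/m);\mathbb C^m)$. The components are $\hat x(\xi_j)$, where now $\xi_j=\xi+2\pi j/m$ and indices are taken modulo $m$. For each $\xi$, the operator $D$ acts as $\operatorname{diag}(d_j)$ with $d_j=d(\xi_j)$, and $\Sigma$ acts as the matrix $(\hat s_{j-l})$.

We construct $N=R+Y$ for each $\xi$, with $R$ Hermitian and $Y$ skew-Hermitian. Condition (a) reads

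$$R_{jl}(d_l+\bar d_j)+Y_{jl}(d_l-\bar d_j)=2\hat s_{j-l}.\tag{3.2}$$

There is exactly one residue $\nu$ such that $\xi_j+\xi_l\in(-\pi/m,\pi/m]$ modulo $2\pi$ when $j+l\equiv\nu$. For $j\ne l$ set

$$R_{jl}=\frac{2\hat s_{j-l}}{d_l+\bar d_j}\quad\text{if }j+l\equiv\nu,\qquad Y_{jl}=\frac{2\hat s_{j-l}}{d_l-\bar d_j}\quad\text{if }j+l\not\equiv\nu.$$

Let all other entries be zero. These matrices have the required symmetries and are measurable in $\xi$. They satisfy (3.2) because $\hat s_0=0$.

The identity

$$d_l+\bar d_j=2-2e^{\mathbf i(\xi_j-\xi_l)/2}\cos\frac{\xi_j+\xi_l}2$$

gives $|d_l+\bar d_j|\ge2|\sin(\pi(j-l)/m)|$. Each row and column of $R$ has at most one nonzero entry, so $\|R\|\le\beta$.

If $j+l\equiv\nu+t$ with $1\le|t|\le m/2$, then

$$|d_l-\bar d_j|=2\Big|\sin\frac{\xi_j+\xi_l}2\Big|\ge\frac{2(2|t|-1)}m.$$

The map $(j,l)\mapsto(j-l,j+l)$ is at most two-to-one modulo $m$. Therefore

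$$\|Y\|_F^2\le2\sum_j|\hat s_j|^2\sum_{t\ne0}\frac{m^2}{(2|t|-1)^2}\le\frac{\pi^2M^2}2.$$

Thus $\|N\|=O(1)$ and $\|\operatorname{Re}N\|\le\beta$. Since $\|\Lambda^{\pm1}-I\|\le2M/m$, we obtain

$$\|\operatorname{Re}(\Lambda^{\pm1}N)\|\le\beta+O(1/m),\qquad\operatorname{Re}(\Lambda K\Lambda^{-1})=\Omega+O(1/m).$$

Conditions (b) and (c) follow when $C_M$ and $m_M$ are large enough.

(ii) Let $j\le m/2$ attain the maximum in $\beta$, and take $\vartheta=\pi j/m$. Since $\beta>1/2$, we have $\sin\vartheta\le2M/m$. Hence $j\le M$ and $\vartheta=O(1/m)$.

Identify $\mathbb R^2$ with $\mathbb C$. Then $H(\alpha_k)$ is the real-linear map

$$\zeta\mapsto\cos^2\vartheta\,\big(\zeta+\mathbf i\tan\vartheta\,(c_k\zeta+s_k\bar\zeta)\big).$$

Write its iterates as $\zeta_k=(e^{\mathbf i\vartheta}\cos\vartheta)^kv_k$. As $c_k=1+O(m^{-2})$,

$$v_k=v_{k-1}+\mathbf ie^{\mathbf i\vartheta}\sin\vartheta\;s_ke^{-2\mathbf ik\vartheta}\,\bar v_{k-1}+O(m^{-3}|v_{k-1}|).$$

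Each step is $I+O(m^{-2})$. The product of $m$ steps therefore differs by $O(m^{-2})$ from a map $v\mapsto v+\mu\bar v$ with

$$|\mu|=m|\hat s_j|\sin\vartheta=m\beta\sin^2\vartheta.$$

That map is symmetric, and its eigenvalues $1\pm|\mu|$ are separated by a distance of order $1/m$. So the product has an eigenvalue $1+|\mu|+O(m^{-2})$.

Finally, $e^{\mathbf im\vartheta}=\pm1$ and $\cos^m\vartheta=1-\frac m2\sin^2\vartheta+O(m^{-2})$. Hence

$$\rho(H(\alpha_m)\cdots H(\alpha_1))\ge1+(\beta-\tfrac12)\,m\sin^2\vartheta-O(m^{-2}).$$

Since $m\sin^2\vartheta\ge4/m$, this exceeds $1$ when $C_M$ is large enough. Lemma 3.1 completes the proof. $\square$

**Corollary 3.1.** *Let $r_m$ be the supremum of those $r$ for which every $m$-periodic sequence with $\max\alpha_k/\min\alpha_k\le r$ is unconditional. Then $r_2=3+2\sqrt2$, and*

$$r_m=1+\frac{\pi^2}{2m}+O(m^{-2})\qquad(m\to\infty).$$

**Proof.** The first claim is Theorem 3.1. For the second, let the ratio be at most $r=1+t/m$, where $0<t\le5$. The number $a$ lies between the extreme parameters, so $|s_k|\le5/m$. Moreover, the $s_k$ lie in an interval of length $t/m+O(m^{-2})$. Subtracting its midpoint does not change $\hat s_j$ for $j\ne0$.

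The mean of $|\cos(2\pi k/m+\varphi)|$ over a period is $2/\pi+O(1/m)$. Thus

$$|\hat s_{\pm1}|\le\frac t{\pi m}+O(m^{-2}),\qquad|\hat s_j|\le\frac t{2m}+O(m^{-2})\quad(2\le j\le m-2).$$

It follows that

$$\beta\le\max\Big\{\frac t{\pi^2},\frac t{4\pi}\Big\}+O(1/m)=\frac t{\pi^2}+O(1/m).$$

Equality holds up to $O(1/m)$ for the cycle that equals $r$ on $\lfloor m/2\rfloor$ consecutive steps and $1$ on the others. Theorem 3.2 with $M=5$ places the threshold at $t=\pi^2/2+O(1/m)$. $\square$

**Corollary 3.2.** *For every $h_0>\pi/2$ and every $\varepsilon>0$, some periodic sequence with $h\le h_0$ and $\sup_k|\alpha_k/a-1|\le\varepsilon$ fails. Hence the constant $\pi/2$ in Theorem 2.1(ii) is best possible.*

**Proof.** A square wave with values $\pm h_0/4$ has a first Fourier coefficient of modulus $h_0/(2\pi)>1/4$. Smoothing it gives a smooth $1$-periodic function $\Phi$ with

$$|\Phi|\le\frac{h_0}4,\qquad\Big|\int_0^1\Phi(t)e^{-2\pi\mathbf it}\,dt\Big|>\frac14.$$

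Put $s_k=\Phi(k/m)-\Phi((k-1)/m)$ and $\alpha_k=s_k+\sqrt{1+s_k^2}$. Then $a=1$, $h\le h_0$ and $|s_k|\le\|\Phi'\|_\infty/m$. Also,

$$\beta\ge\frac{|\hat s_1|}{\sin(\pi/m)}=2\Big|\frac1m\sum_{k=1}^m\Phi(k/m)e^{-2\pi\mathbf ik/m}\Big|.$$

The right side tends to a limit greater than $1/2$. For large $m$, Theorem 3.2(ii) applies and $|\alpha_k-1|\le\varepsilon$. $\square$

## 4. Examples

The following examples are computed analytically.

**Example 4.1.** The order of the parameters matters. Concatenate the pairs $(5/4,4/5)$ and $(4/5,5/4)$ in any order, possibly chosen during the computation. With $a=1$ we have $h\le9/10$, so the sequence is unconditional.

Now use each of the same two values six times in succession, and repeat. For $\vartheta=\pi/12$,

$$H(\alpha)^6=\cos^6\vartheta\begin{bmatrix}0&-\alpha^{-1}\\\alpha&0\end{bmatrix}.$$

The product over one period has spectral radius $\frac{25}{16}\cos^{12}(\pi/12)\approx1.03$, so this sequence fails.

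**Example 4.2.** An unconditional cycle can be faster than every constant parameter. Let $P=I$, $T=\operatorname{diag}(\kappa^{-1/2},\kappa^{1/2})$ and $W=\operatorname{diag}(\kappa^{-1/2},-\kappa^{1/2})$. Then $G(\alpha)$ is diagonal, with entries $1-2\alpha t/(\alpha+t)^2$ for $t=\kappa^{\pm1/2}$.

The best constant parameter is $\alpha=1$, with convergence factor $1-2\kappa^{-1/2}+O(\kappa^{-1})$. The critical cycle $(\sqrt2+1,\sqrt2-1)$ has the factor $1-2\sqrt2\,\kappa^{-1/2}+O(\kappa^{-1})$ per step. It requires a second pair of inner matrices.

**Example 4.3.** The eigenvalues of $H(\alpha)$ are $e^{\pm\mathbf i\vartheta}\cos\vartheta$. Hence, for (3.1) with small $\epsilon$, the matrix $\mathcal P(\alpha)^{-1}\mathcal A$ has nonreal eigenvalues. The inclusion in $(0,1)$ stated in [5, Theorem 3.1(ii)] therefore does not hold in general. We have not used it.

## 5. Concluding remarks

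Unconditional convergence of the MNB iteration extends to parameter sequences that do not converge, for all nonsingular systems with positive semidefinite $T$. We have found the exact threshold for two alternating parameters and the asymptotically exact threshold for long cycles. For general sequences of small amplitude, we have found the sharp bound on the sums in Theorem 2.1.

Without a restriction on the amplitude, our results only place the best bound on $h$ in $[1,\pi/2]$. Its exact value, the exact values of $r_m$ for $m\ge3$, and the case of a variable matrix $P$ are not settled here.
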